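\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{proposition}{{\sc Proposition}}
\newtheorem{lemma}{{\sc Lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Faster Than Root-$n$ Estimation of the Mean Function\\ of Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} A squared error of order $n^{-1}$ is commonly regarded as the limit of accuracy for the mean of $n$ random curves or images. We show that this limit is unstable under perturbations of the covariance kernel. Take a regular kernel with eigenvalues $\lambda_k\asymp k^{-a}$ and add arbitrarily small, sufficiently rough, independent Gaussian fields to its eigenfunctions. On a grid of polynomial size, the minimax risk for a H\"older or compositional mean then falls to the order $n^{-1}\sum_{k>n}\lambda_k\asymp n^{-a}$, although the kernel is unknown. A ReLU network with a control variate correction attains this rate. For H\"older means and kernels with purely random factors, we determine the minimax rate at every sampling frequency, up to one logarithm, both when the kernel is known and when it is not. The upper bound for an unknown kernel comes from an oracle inequality that holds for every kernel.

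\vspace{9pt}
\noindent\textit{Key words and phrases:} Control variates; functional data analysis; minimax rate; phase transition; ReLU networks; super-convergence.
\end{quotation}

\section{Introduction}

In functional data analysis (FDA), each of $n$ subjects contributes a random function on $[0,1]^d$, recorded with error at $N$ points. The functions share a mean $f_0$ and a covariance kernel $G$. A finer grid reduces the effect of measurement error on an estimate of $f_0$. It adds no subjects, so the between-subject variance, of order $n^{-1}$, is expected to remain. This paper asks when that variance can be removed too, and how much of it.

\subsection{Related literature}

Cai and Yuan \cite{CY} found the minimax rates for the mean function. Their rates reach $n^{-1}$ once $N$ exceeds a power of $n$, and then stop improving. The same floor appears for local smoothers \cite{ZW}, under the supremum norm \cite{BHH}, and for deep neural networks (DNNs) \cite{YY}.

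Wang, Cao and Shang \cite{WCS} suggested that the floor can be broken. They fitted a sparse ReLU network to the average image. For the composition classes of \cite{SH}, with smoothness exponent $\theta$, they stated the rate $(nN^{\varrho})^{-\theta/(\theta+1)}$ up to logarithms, assuming that the largest eigenvalue of $\mathbf C_N=[G(\mathbf X_j,\mathbf X_{j'})/N]$ is $O(N^{-\varrho})$. For $\varrho>0$ and large $N$ this is below $n^{-1}$, which they called super-convergence. However, as Yan and Yao \cite{YY} observed, that eigenvalue stays away from zero for a fixed nonzero kernel. This leaves open whether super-convergence occurs for a fixed unknown kernel of infinite rank, and at what rate.

We use several existing ideas. Regressing a sample mean on contrasts of known expectation is Rao's covariance adjustment for growth curves \cite{Rao}. Growing families of such control variates beat the root-$n$ rate in Monte Carlo integration \cite{OGC,PS}. The closest mechanism to ours is the use of negative controls to remove a fixed number of strong latent factors \cite{WZHO}. Here the factors are infinite in number and arbitrarily weak, and the controls are only approximately centered. Our regression may have a negative ridge penalty, as in \cite{KLS,TB}, and we split the spectrum as in \cite{TB}. Tail averages $n^{-1}\sum_{k>n}\lambda_k$ are familiar in sampling recovery \cite{KU}. Singularity of Gaussian measures is also the source of perfect classification in FDA \cite{DH,BCT}.

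\subsection{Our contributions}

First, we construct an estimator that uses no information about $G$, and prove an oracle inequality for every kernel (Theorem \ref{T1}). In this bound, the variance of a subject's deviation from $f_0$ is replaced by the error of predicting that deviation from its own high frequencies.

Second, for H\"older means and kernels with random factors, we find the minimax rate for all $N$, up to one logarithm (Theorem \ref{T2}). For example, let $d=1$, let $f_0$ have two derivatives, and let the factors have Brownian roughness and variances $k^{-2}$. The rate in squared empirical norm is
\begin{equation}\label{illus}
n^{-1}\ \ (N\le n^{1/3}),\qquad n^{-7/8}N^{-3/8}\ \ (n^{1/3}\le N\le n^{3}),\qquad n^{-2}\ \ (N\ge n^{3}).
\end{equation}
Thus further phases lie beyond the usual dense regime.

Third, for small random perturbations of a given kernel, we prove that the minimax rate over composition classes on fine grids is exactly $n^{-a}$, and that a DNN estimator attains it (Theorem \ref{T3}). This can hold even when the sample paths are smoother than the mean and no linear estimator beats $n^{-1}$. To our knowledge, these are the first minimax rates below $n^{-1}$ for the mean function with an unknown covariance of infinite rank.

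Section \ref{S2} recalls the function classes, Section \ref{S3} defines the model and the estimators, and Section \ref{S4} states the results with two examples. Section \ref{S5} discusses limitations. The proofs are in Section \ref{S6}.

\section{Review of Function Classes and ReLU Networks}\label{S2}

Fix $K\ge1$. Let $\mathcal C=\mathcal C_d^\beta(K)$ be the ball of radius $K$ in the H\"older space of order $\beta$ on $[0,1]^d$, defined through the derivatives of order less than $\beta$. For this class put $\theta=2\beta/d$.

The composition class $\mathcal G=\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ of \cite{SH} consists of the functions $g_q\circ\cdots\circ g_0:[0,1]^d\to\mathbb R$. Here $g_i$ maps a cube in $[-K,K]^{d_i}$ to a cube in $[-K,K]^{d_{i+1}}$. Each component of $g_i$ depends on $t_i$ variables and has $\beta_i$-H\"older norm at most $K$. For this class put
\[
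\theta=\min_{0\le i\le q}\frac{2\beta_i}{t_i}\prod_{l>i}(\beta_l\wedge1).
\]
The H\"older ball is the case $q=0$, $t_0=d$.

Let $\mathcal F_S$ be the class of ReLU networks with depth of order $\log S$, width of order $S$, and $O(S\log S)$ nonzero parameters, all in $[-1,1]$. The output is truncated to $[-K,K]$. By Lemma 5 and the proof of Theorem 1 in \cite{SH}, the architecture can be chosen so that, for large $S$ and $0<\varepsilon<1$,
\begin{equation}\label{net}
\sup_{f\in\mathcal G}\inf_{g\in\mathcal F_S}\|f-g\|_\infty^2\le CS^{-\theta},\qquad
\log\mathcal N(\varepsilon,\mathcal F_S,\|\cdot\|_\infty)\le CS\log S\,\{\log^2S+\log(1/\varepsilon)\},
\end{equation}
where $\mathcal N$ is the covering number.

\section{Functional Data Analysis Model}\label{S3}

Let $\mathbf X_1,\dots,\mathbf X_N$ be the points of the grid $\{1/N_d,2/N_d,\dots,1\}^d$, where $N=N_d^d$. We observe
\[
Y_{ij}=f_0(\mathbf X_j)+\eta_i(\mathbf X_j)+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N.
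\]
The $\eta_i$ have mean zero and kernel $G$, and the errors have variance $\sigma^2$. We identify a function with its values on the grid and give $\mathbb R^N$ the inner product $\langle g,h\rangle=N^{-1}\sum_jg(\mathbf X_j)h(\mathbf X_j)$. As in \cite{WCS}, the loss is the square of the associated norm $\|\cdot\|_N$. The covariance operators of $\eta_i$ and $\epsilon_i$ are $\mathbf C_N$ and $\tau I$, where $\tau=\sigma^2/N$. We write $\|\cdot\|$, $\|\cdot\|_\HS$ and $|\cdot|$ for the operator, Hilbert--Schmidt and Euclidean norms.

\paragraph{The correction.}
Let $\Yb=n^{-1}\sum_iY_i$ and $m=\lfloor(n-1)/2\rfloor$, with $n\ge4$. The contrasts
\[
R_i=\{i(i+1)\}^{-1/2}(Y_1+\cdots+Y_i-iY_{i+1}),\qquad 1\le i<n,
\]
do not involve $f_0$. For an orthogonal projection $P$ of rank $p$ and a number $u>0$, define
\begin{equation}\label{Bhat}
\begin{gathered}
M=\big(\langle PR_i,PR_{i'}\rangle\big)_{i,i'\le m}+(mu-p\tau)I_m,\\
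w(g)=M^{-1}\big(\langle PR_i,g\rangle\big)_{i\le m},\qquad \widehat Bg=\sum_{i=1}^mw_i(g)R_i.
\end{gathered}
\end{equation}
If $M$ is not positive definite, read $M^{-1}$ as zero. When $Pf_0$ is small, $P\Yb$ consists almost entirely of sampling error, and $\widehat B\Yb$ predicts the whole error $\Yb-f_0$ from it. The term $-p\tau I_m$ removes the expected contribution of measurement error to the Gram matrix.

\paragraph{The control variate estimator.}
Let $\mathcal M$ be a class of means bounded by $K$. Call $(P,u)$ \emph{admissible} if
\begin{equation}\label{adm}
u\ge100\,\tau\big(1+\sqrt{p/m}\big)\qquad\text{and}\qquad u\ge n\sup_{f\in\mathcal M}\|Pf\|_N^2.
\end{equation}
Fix an orthogonal projection $\Pi$, used for smoothing, and a list $\mathcal L$ of at most $n^3$ admissible pairs. Choose the pair in $\mathcal L$ that minimizes
\[
\mathrm{crit}(P,u)=\frac1m\sum_{i=m+1}^{2m}\|\Pi(R_i-\widehat BR_i)\|_N^2+u\tr(M^{-1}T),
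\qquad T=\big(\langle\Pi R_i,\Pi R_{i'}\rangle\big)_{i,i'\le m}.
\]
The estimator $\widehat f_{CV}$ is $\Pi(\Yb-\widehat B\Yb)$ for this pair, truncated to $[-K,K]$.

For $\mathcal M=\mathcal C$ we make the following default choices. Let $e_1\equiv1,e_2,\dots,e_N$ be the real orthonormal Fourier basis of the grid, ordered by the maximum norm of the frequency. Let $\mathcal P_J$ be the space of piecewise polynomials of degree less than $\beta$ on the finest partition into congruent cubes that gives dimension at most $J$. If there is no such partition, let $\mathcal P_J=\{0\}$. By Taylor's theorem, each $f\in\mathcal C$ is within squared distance $C_1J^{-\theta}$ of $\mathcal P_J$, where $C_1=C_1(\beta,d,K)$. For $3J\le N$, let $P_J$ project onto
\[
\operatorname{span}\{e_j:J<j\le3J\}\cap\mathcal P_J^\perp .
\]
Its rank lies in $[J,2J]$.

The default list uses $P=0$ and $P=P_J$ with $J=2^l$, $0\le l\le n$, together with $u=2^{l'}$, $|l'|\le n$. We keep the pairs that satisfy the first condition in (\ref{adm}) and, for $P=P_J$, the condition $u\ge C_1nJ^{-\theta}$. Put
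\[
S=\lceil(nN)^{1/(\theta+1)}\rceil .
\]
Let $\Pi$ project onto $\mathcal P_S$ if $S<N$, and let $\Pi=I$ otherwise. None of these choices involves $G$.

\paragraph{The network estimator.}
For $f_0\in\mathcal G$, the vector $P_Jf_0$ may be too large to ignore, so we estimate it first. Define $P_J$ with piecewise constants in place of piecewise polynomials. Given $J$ and $u$, compute $\widehat B$ from $(P_J,u)$ and set
\begin{equation}\label{dnn}
\widehat g\in\arg\min_{g\in\mathcal F_S}\|P_J(\Yb-g)\|_N,\qquad
\widetilde Y=\Yb-\widehat B(\Yb-\widehat g),\qquad
\widehat f_{DNN}\in\arg\min_{g\in\mathcal F_S}\|\widetilde Y-g\|_N.
\end{equation}
The last step is the least squares fit of \cite{WCS}, applied to a corrected average.

\section{Main Results: Convergence Rates Faster Than Root-$n$}\label{S4}

We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants do not depend on $n$ or $N$. We use the following assumptions.

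\begin{description}
\item[(A1)] Given $G$, the $\eta_i$ are independent centered Gaussian processes with continuous kernel $G$. The errors are independent $N(0,\sigma^2)$ variables, independent of everything else, and $\sigma>0$ is known.

\item[(A2)] The kernel is
\[
G(\mathbf x,\mathbf x')=\sum_{k\ge1}\lambda_k\phi_k(\mathbf x)\phi_k(\mathbf x'),\qquad \phi_k=\psi_k+\zeta_k,\qquad \lambda_k\asymp k^{-a},\quad a>1.
\]
The $\zeta_k$ are independent centered Gaussian fields with covariance $\sum_{\omega\in\mathbb Z^d}\mu_\omega\cos\{2\pi\omega^\top(\mathbf x-\mathbf x')\}$, where $\mu_\omega=\mu_{-\omega}\asymp(1+|\omega|)^{-2s-d}$ and $s>0$. Put $b=2s/d$.

\item[(A3)] The $\psi_k$ are deterministic and uniformly bounded, and $\sum_k\lambda_k\{\psi_k(\mathbf x)-\psi_k(\mathbf x')\}^2\lesssim|\mathbf x-\mathbf x'|^{2s_0}$ for some $s_0>s$. Put $b_0=2s_0/d$. If all $\psi_k$ vanish, terms involving $b_0$ are omitted.
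\end{description}

In (A2), the fields $\zeta_k$ are drawn once and are common to all subjects. The kernel is then fixed and does not change with $n$ or $N$. The fields have smoothness $s$, and their amplitude can be arbitrarily small. The pairs $(\lambda_k,\psi_k)$ may be the eigenpairs of a given kernel. For example, Brownian motion satisfies (A3) with $a=2$ and $s_0=1/2$. After the perturbation, the factors $\phi_k$ need not be orthogonal.

The maximal risk of an estimator is
\[
R(\widehat f;\mathcal M,G)=\sup_{f_0\in\mathcal M}\E\big(\|\widehat f-f_0\|_N^2\mid G\big).
\]
We begin with a qualitative criterion for a known kernel. It is a short consequence of the Cameron--Martin theorem and the modulus of continuity argument of \cite{Don}. Let $\mathcal H(G)$ be the reproducing kernel Hilbert space of $G$.

\begin{proposition}\label{P1}
Assume (A1), and let estimators depend on $G$. If $\mathcal C\cap\mathcal H(G)\ne\{0\}$, then $\inf_{\widehat f}R(\widehat f;\mathcal C,G)\asymp n^{-1}$ for all large $N$. If $\mathcal C\cap\mathcal H(G)=\{0\}$, then this minimax risk tends to zero as $N\to\infty$, for each fixed $n$.
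\end{proposition}

The proposition gives no rate in the second case, and its estimator needs exact knowledge of $G$. For an unknown kernel, define
\[
\mathcal E(P,u)=\min_B\big\{\E(\|\eta_1-BP\eta_1\|_N^2\mid G)+u\|B\|_\HS^2\big\},\qquad
D(P,u)=\sum_j\min(\gamma_j/u,1),
\]
where $B$ ranges over linear maps and the $\gamma_j$ are the eigenvalues of $P\mathbf C_NP$. The first quantity is the error of predicting $\eta_1$ from $P\eta_1$ observed in white noise of level $u$. It is at most $\mathcal E(0,u)=\tr\mathbf C_N$. The second is an effective dimension.

\begin{theorem}\label{T1}
Assume (A1). There are universal constants $c,C>0$ such that, for every $G$, $\mathcal M$, $\Pi$ and $\mathcal L$,
\[
R(\widehat f_{CV};\mathcal M,G)\le\sup_{f\in\mathcal M}\|f-\Pi f\|_N^2+\frac{C\sigma^2\operatorname{rank}\Pi}{nN}
+\frac Cn\min_{\substack{(P,u)\in\mathcal L\\ D(P,u)\le m/16}}\mathcal E(P,u)+CK^2e^{-cn}.
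\]
\end{theorem}

Under (A2), define the minimax risk with unknown kernel by
\[
\mathcal R_{n,N}(\mathcal M)=\inf_{\widehat f}\E_\zeta\,R(\widehat f;\mathcal M,G).
\]
The estimator may use $\lambda_k$, $\psi_k$ and $\mu_\omega$, but not the realized fields $\zeta_k$. The supremum over $f_0$ is inside the expectation, so the mean may be chosen adversarially after the kernel has been drawn. Let $\mathcal R^\circ_{n,N}$ be the same quantity when the estimator may also use the $\zeta_k$.

Suppose that all $\psi_k$ vanish. If $s>\beta$, a nonzero multiple of $\zeta_1$ lies in $\mathcal C\cap\mathcal H(G)$ almost surely, and Proposition \ref{P1} rules out super-convergence over $\mathcal C$. For $s<\beta$, that is, $b<\theta$, put
\begin{align*}
v^\circ&=N^{-\frac a{a+b}}+nN^{-(\theta-b)}+n(nN)^{-\frac{\theta-b}{\theta}},\\
v^*&=v^\circ+n(n^3N^2)^{-\frac{\theta-b}{2\theta+1}}+n^{-a},\\
\Psi(v)&=\min\Big\{\frac1n,\ (nN)^{-\frac\theta{\theta+1}}+\frac{v^{1-1/a}}n\Big\}.
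\end{align*}

\begin{theorem}\label{T2}
Assume (A1) and (A2) with $\psi_k\equiv0$ and $s<\beta$. Let $\widehat f_{CV}$ use the default choices. For all large $n$ and all $N$,
\[
\frac{\Psi(v^*)}{\log n}\lesssim\mathcal R_{n,N}(\mathcal C)\le\E_\zeta\,R(\widehat f_{CV};\mathcal C,G)\lesssim\Psi(v^*),
\qquad
\frac{\Psi(v^\circ)}{\log(2N)}\lesssim\mathcal R^\circ_{n,N}(\mathcal C)\lesssim\Psi(v^\circ).
\]
\end{theorem}

For $v\le1$ we have $v^{1-1/a}\asymp\sum_k\min(\lambda_k,v)$. Thus the variance of each factor is cut off at the level $v^*$. The two terms in $v^*-v^\circ$ are the price of an unknown kernel. The estimator $\widehat f_{CV}$ attains the rate without knowing $a$ or $s$.

If $N\asymp n^\nu$, the risk is polynomially smaller than $n^{-1}$ exactly when
\[
\nu>\frac{\max\{1,\ b,\ (1+3b-\theta)/2\}}{\theta-b}.
\]
When the first term of $v^\circ$ determines the rate, that rate is $(nN^\varrho)^{-1}$ with $\varrho=(a-1)/(a+b)$. So an effective sample size of the form proposed in \cite{WCS} does arise, through a different mechanism. Taking $(a,b,\theta)=(2,1,4)$ gives (\ref{illus}).

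\begin{theorem}\label{T3}
Assume (A1)--(A3), and let $\mathcal G$ be a composition class with $\theta>b$. Fix
\[
\nu>\nu_0:=(1+b)\max\Big\{2a-1,\ \frac{1+a+a\theta}{\theta-b},\ \frac a{b_0-b}\Big\}.
\]
In (\ref{dnn}), take $J=\lfloor N^{1/(1+b)}/3\rfloor$ and $u=C_2n^{-a}J^{-b}$ with a sufficiently large constant $C_2$. For all large $n$ and all $N\ge n^\nu$,
\[
n^{-a}\lesssim\mathcal R_{n,N}(\mathcal G)\le\E_\zeta\,R(\widehat f_{DNN};\mathcal G,G)\lesssim n^{-a}.
\]
The lower bound holds for every $N$. Along any sequence $N=N(n)\ge n^\nu$, we have $R(\widehat f_{DNN};\mathcal G,G)=O(n^{-a})$ for almost every $G$.
\end{theorem}

The rate has no logarithmic factor and does not depend on $d$. If the $\psi_k$ vanish and $a,s,\theta$ are fixed, both conditions $\theta>b$ and $\nu>\nu_0$ become weaker as $d$ grows.

\subsection{Example 1}

Super-convergence does not require a random kernel. Let $d=1$, and consider the Bernoulli kernel of \cite[Example 1]{WCS},
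\[
G_0(x,x')=2\sum_{k\ge1}(2\pi k)^{-a}\cos\{2\pi k(x-x')\}.
\]
Since $\cos(2\pi x)\in\mathcal H(G_0)$, Proposition \ref{P1} shows that the rate for $G_0$ is $n^{-1}$. Now fix any $\varepsilon>0$ and $0<s<\min(\beta,a/2)$, and put
\[
G(x,x')=\varphi(x)\varphi(x')G_0(x,x'),\qquad\varphi(x)=1+\varepsilon\sum_{l\ge1}4^{-ls}\cos(2\pi4^lx).
\]
Then $\eta=\varphi\eta^0$, where $\eta^0$ has kernel $G_0$. Let $\mathcal M$ be the periodic $\beta$-H\"older ball and $r=\lfloor m/100\rfloor$. Let $L$ and $N$ be powers of $4$ with $4r\le L\le N/4$. Let $P$ project onto the frequencies $\pm(L+\omega)$, $|\omega|\le r$. For large $n$ we have $D(P,u)\le4r+2\le m/16$. By Jackson's theorem, $u=C(nL^{-2\beta}+N^{-1})$ is admissible.

The discrete Fourier coefficient of $\eta^0$ at $\omega$, $|\omega|\le N/2$, has variance $O\{(1+|\omega|)^{-a}\}$. The coefficients of $\varphi$ are absolutely summable, and its frequencies other than $L$ are at distance at least $3L/4$ from $L$ modulo $N$. Hence, for $|\omega|\le r$, the coefficient of $\eta$ at $L+\omega$ equals $\varepsilon L^{-s}/2$ times that of $\eta^0$ at $\omega$, plus an error of variance $O(L^{-a})$.

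Let $B$ shift these coefficients down by $L$, multiply the resulting function by $2L^s\varphi/\varepsilon$, and take the real part. Then $\|B\|_\HS^2\lesssim nL^{2s}$, and
\[
\mathcal E(P,u)\lesssim n^{1-a}+nL^{2s}(L^{-a}+nL^{-2\beta}+N^{-1}).
\]
Take $L$, and then $N$, of the order of sufficiently large powers of $n$. Theorem \ref{T1}, with the default $\Pi$ and $\mathcal L=\{(P,u)\}$, gives the risk $O(n^{-a})$.

\subsection{Example 2}

Networks can be super-convergent when linear methods are not. Let $\mathcal M$ consist of the single-index functions $g(\mathbf v^\top\mathbf x)$ with $|\mathbf v|_1\le1$ and $g$ in the unit $\beta$-H\"older ball on $[-1,1]$, where $\beta\ge1$. It lies in a composition class with $\theta=2\beta$. Suppose that the $\psi_k$ vanish and
\[
\beta+d/2<s<d\beta,
\]
for instance $d=3$, $\beta=2$, $s=4$. By Theorem \ref{T3}, $\widehat f_{DNN}$ has risk $O(n^{-a})$.

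In contrast, for almost every $G$ and all large $N$, every estimator that is linear in the data has maximal risk at least $c(G)/n$, even if it depends on $G$. We use the convex hull argument of \cite{DLM,HS}. The risk of a linear estimator is convex in $f_0$, so its supremum over $\mathcal M$ equals its supremum over the closed convex hull of $\mathcal M$. The class contains every sinusoid of frequency $\omega$ and amplitude $c(1+|\omega|)^{-\beta}$. Since $s>\beta+d/2$, the Fourier coefficients of $\zeta_1$ satisfy $\E\sum_\omega(1+|\omega|)^\beta|\widehat\zeta_1(\omega)|<\infty$. So the hull almost surely contains a nonzero multiple of $\zeta_1\in\mathcal H(G)$. The two-point argument in the proof of Proposition \ref{P1} gives the claim.

\section{Discussion}\label{S5}

The $n^{-1}$ floor over H\"older classes is present when the space $\mathcal H(G)$ contains a nonzero smooth function. Familiar kernels have this property, but small rough perturbations destroy it. On a fine grid, a number of factors proportional to $n$ can then be removed from the error of the sample mean, and this order cannot be improved.

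The results have several limitations. They assume Gaussian data and a known constant error variance. Assumption (A2) is one notion of a typical kernel, and we do not claim that it describes a particular data set. The constants grow as the perturbation shrinks. Theorem \ref{T2} leaves a logarithmic gap. For composition classes we have not found the smallest $N$ that gives the rate $n^{-a}$, and the network estimator needs global minimizers and tuning that depends on the parameters in (A2).

\section{Supplementary Material}\label{S6}

\subsection*{A. Technical lemmas}

We use three standard inequalities, from \cite{DS}, from \cite{Gor} with Gaussian concentration, and from \cite{LM}. Here $W$ has independent standard normal entries.
\begin{description}
\item[(G1)] If $W$ is $k\times l$ with $l\le k$, its singular values are within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.
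\item[(G2)] If $W$ has $m$ rows and $A$ is fixed, then $\|WA\|\le\|A\|_\HS+2\sqrt m\|A\|$ with probability at least $1-e^{-m/2}$.
\item[(G3)] The squared norm of a centered Gaussian vector with covariance $\Sigma$ is at most $2\tr\Sigma+3t\|\Sigma\|$ with probability at least $1-e^{-t}$. With the same probability it is at least $\tr\Sigma-2(t\tr\Sigma^2)^{1/2}$.
\end{description}

Put $R_0=\sqrt n(\Yb-f_0)$, and split $R_i=\eta_i'+\epsilon_i'$ into its process and error parts. The contrasts are orthonormal. So, given $G$, the pairs $(\eta_i',\epsilon_i')$, $0\le i<n$, are independent copies of $(\eta_1,\epsilon_1)$. Let $\E_0$ integrate over $(\eta_0',\epsilon_0')$ only.

\begin{lemma}\label{L1}
Fix $G$ and a pair $(P,u)$ satisfying the first condition in (\ref{adm}). Let $y_i=AP\eta_i'+\delta_i$, $0\le i\le m$, where $A$ is a fixed linear map and $\delta_i$ is a fixed linear function of $(\eta_i',\epsilon_i')$. Let $T_y$ be the Gram matrix of $y_1,\dots,y_m$, and put
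\[
H=u\|A\|_\HS^2+\E\|\delta_0\|_N^2+\frac1m\sum_{i=1}^m\|\delta_i\|_N^2.
\]
Let $g\in\mathbb R^N$ be fixed or a function of $R_0$. Each of the following holds with probability at least $1-Ce^{-cm}$, with universal constants.
\begin{enumerate}
\item[(i)] $M$ is positive definite, $u\tr(M^{-1}T_y)\le4H$, and
\[
\Big\|\sum_iw_i(g)y_i\Big\|_N^2\le5\tr(M^{-1}T_y)\|Pg\|_N^2,\qquad|w(g)|^2\le\frac{10\|Pg\|_N^2}{mu}.
\]
\item[(ii)] If $D(P,u)\le m/16$, then $\E_0|w(R_0)|^2\le C$ and $\E_0\|y_0-\sum_iw_i(R_0)y_i\|_N^2\le CH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify the range of $P$ with Euclidean $\mathbb R^p$, and put $\rho=mu$. The matrix with rows $PR_1,\dots,PR_m$ is $Z=U+\sqrt\tau W$. Here $U$ has rows $P\eta_i'$, and $W$ is standard Gaussian and independent of $U$. Thus
\[
M=ZZ^\top+(\rho-p\tau)I,\qquad w(g)=M^{-1}ZPg.
\]
Split $\Gamma=P\mathbf C_NP$ as $\Gamma_1+\Gamma_2$, where $\Gamma_1$ carries the eigenvalues above $u$. Split $U=U_1+U_2$ along the same eigenspaces. Let $Q$ project onto the span of the rows of $U_1$ and $U_2$. It has rank at most $2m$ and is independent of $W$.

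(i) By (G1) and (G2), with the stated probability,
\[
\|WQ\|^2\le12m,\qquad\|WW^\top-pI\|\le9(m+\sqrt{mp}),\qquad|WPg|^2\le9m\|Pg\|_N^2.
\]
Then (\ref{adm}) gives $2\tau\|WQ\|^2+\tau\|WW^\top-pI\|\le\rho/2$. Since $U=UQ$,
\[
\sqrt\tau(UW^\top+WU^\top)\succeq-\tfrac12UU^\top-2\tau WQW^\top .
\]
Therefore $M\succeq\frac12(UU^\top+\rho I)$, and
\begin{equation}\label{Mb}
\|M^{-1/2}U\|^2\le2,\qquad\|M^{-1}\|\le2/\rho .
\end{equation}
It follows that $|M^{-1/2}ZPg|^2\le(4+36\tau/u)\|Pg\|_N^2\le5\|Pg\|_N^2$. This gives both bounds involving $g$. The matrix with rows $y_i$ is $UA^\top$ plus the matrix with rows $\delta_i$. So (\ref{Mb}) also gives
\[
\tr(M^{-1}T_y)\le4\|A\|_\HS^2+\frac4\rho\sum_{i=1}^m\|\delta_i\|_N^2\le\frac{4H}u.
\]

(ii) The hypothesis gives $\operatorname{rank}\Gamma_1\le m/16$ and $\tr\Gamma_2\le\rho$, and $\|\Gamma_2\|\le u$ by definition. By (G1) and (G2) we may also assume that
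\begin{equation}\label{Ub}
U_1^\top U_1\succeq\tfrac m4\Gamma_1,\qquad\|U_2\|\le3\sqrt\rho,\qquad\|W\Gamma_2^{1/2}\|\le3\sqrt\rho .
\end{equation}
We claim that
\begin{equation}\label{claim}
\|M^{-1}Z(\Gamma+\tau I)^{1/2}\|^2\le\frac Cm,\qquad
\|(U^\top M^{-1}Z-I)\Gamma^{1/2}\|^2+\tau\|U^\top M^{-1}Z\|^2\le Cu.
\end{equation}
It suffices to bound the contributions of $\Gamma_2$, $\tau I$ and $\Gamma_1$ separately. From (\ref{Mb}), (\ref{Ub}) and $ZZ^\top\preceq M+p\tau I$,
\[
\|M^{-1/2}Z\Gamma_2^{1/2}\|^2\le4u+36\tau,\qquad\tau\|M^{-1/2}Z\|^2\le\tau+2p\tau^2/\rho\le u.
\]
Multiplying on the left by $M^{-1/2}$ or $U^\top M^{-1/2}$, and using (\ref{Mb}) and $\|\Gamma_2\|\le u$, settles the first two contributions.

For $\Gamma_1$, put $\Delta=M-ZU_1^\top$. Expanding $ZZ^\top$ gives
\[
\Delta=U(U_2+\sqrt\tau WQ)^\top+\big\{\sqrt\tau WQU_2^\top+\tau(WW^\top-pI)+\rho I\big\}.
\]
The matrix $U_2+\sqrt\tau WQ$ has norm at most $C\sqrt\rho$, and the matrix in braces has norm at most $C\rho$. So $\|M^{-1/2}\Delta\|\le C\sqrt\rho$ by (\ref{Mb}). Hence the matrices
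\[
M^{-1}ZU_1^\top=I-M^{-1}\Delta,\qquad(U^\top M^{-1}Z-I)U_1^\top=U_2^\top-U^\top M^{-1}\Delta
\]
have norms at most $C$ and $C\sqrt\rho$. By (\ref{Ub}), $\|F\Gamma_1^{1/2}\|^2\le(4/m)\|FU_1^\top\|^2$ for every matrix $F$. This proves (\ref{claim}).

By (\ref{claim}), under $\E_0$ the centered vectors $w=w(R_0)$ and $P\eta_0'-U^\top w$ have covariances at most $(C/m)I_m$ and $CuI$. Both assertions follow, since
\[
y_0-\sum_iw_iy_i=A(P\eta_0'-U^\top w)+\delta_0-\sum_iw_i\delta_i.\qedhere
\]
\end{proof}

The covariance of $\zeta_k$ on the grid is diagonal in the Fourier basis. Its eigenvalue at a frequency $\omega$ with $|\omega|_\infty\le N_d/2$ is $\sum_{l\in\mathbb Z^d}\mu_{\omega+N_dl}\asymp(1+|\omega|)^{-2s-d}$. The frequency $\omega$ of $e_j$ satisfies $1+|\omega|\asymp j^{1/d}$. So, on the grid,
\begin{equation}\label{KL}
\zeta_k=\sum_{j\le N}\sqrt{c_j}\,z_{kj}e_j,\qquad c_j\asymp j^{-1-b},
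\end{equation}
with independent standard normal $z_{kj}$.

\begin{lemma}\label{L2}
Assume (A2) and (A3). Let $r\ge1$ be an integer, $50r\le J\le N/3$ and $u\ge r^{-a}J^{-b}+J^{-b_0}$. With probability at least $1-Ce^{-r}$ over $\zeta$,
\[
\mathcal E(P_J,u)\le CruJ^b,\qquad D(P_J,u)\le Cr.
\]
\end{lemma}

\begin{proof}
Let $x_k$ be independent centered Gaussian vectors with $\E\|x_k\|_N^2\le t$. By (G3),
\begin{equation}\label{tail}
\sum_{k>r}\lambda_k\|x_k\|_N^2\le Ct\,r^{1-a}\quad\text{with probability at least }1-e^{-r}.
\end{equation}
Approximation by piecewise constants and (A3) give $\sum_k\lambda_k\|P_J\psi_k\|_N^2\lesssim J^{-b_0}\le u$.

Let $\Phi:\mathbb R^r\to\mathbb R^N$ have columns $\phi_1,\dots,\phi_r$. Let $P'$ project onto the part of the range of $P_J$ that is orthogonal to $\psi_1,\dots,\psi_r$. Its rank is at least $J-r\ge49r$. The columns of $P'\Phi$ are the independent vectors $P'\zeta_k$, whose covariance is at least $cJ^{-1-b}P'$ by (\ref{KL}). By (G1) and (G3), with probability at least $1-3e^{-r}$, the least singular value of $P'\Phi$ is at least $cJ^{-b/2}$ and $\|\Phi\|_\HS^2\le Cr$.

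Put $B=\Phi(P'\Phi)^+$, using the Moore--Penrose inverse. Then $B=BP_J$, $B\phi_k=\phi_k$ for $k\le r$, and $\|B\|_\HS^2\le CrJ^b$. Hence
\[
\mathcal E(P_J,u)\le u\|B\|_\HS^2+3\sum_{k>r}\lambda_k\big(\|\phi_k\|_N^2+\|B\psi_k\|_N^2+\|B\zeta_k\|_N^2\big).
\]
The middle terms sum to at most $Cu\|B\|_\HS^2$. The map $B$ is independent of $(\zeta_k)_{k>r}$, and $\E(\|B\zeta_k\|_N^2\mid B)\le CJ^{-1-b}\|B\|_\HS^2\le C$. So (\ref{tail}) bounds the first and last sums by $Cr^{1-a}\le CruJ^b$.

Finally, the eigenvalues of $P_J\mathbf C_NP_J$ beyond the $r$ largest sum to at most $\sum_{k>r}\lambda_k\|P_J\phi_k\|_N^2$. By (\ref{tail}) this is at most $C(u+r^{1-a}J^{-b})\le Cru$. Thus $D(P_J,u)\le Cr$.
\end{proof}

\begin{lemma}\label{L3}
Let $N\ge n$ be large and let $A$ be an orthogonal projection. There is a fixed set $\mathcal V$ of unit vectors, with $\log|\mathcal V|\le CS\log^3N$, that has the following property. If $f_0\in\mathcal G$, $Ay=Af_0+z'+z$, and $\widehat g$ minimizes $\|A(y-g)\|_N$ over $\mathcal F_S$, then
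\[
\|A(\widehat g-f_0)\|_N^2\lesssim S^{-\theta}+\|z'\|_N^2+\max_{h\in\mathcal V}\langle z,h\rangle^2+\frac{\|z\|_N}{nN}.
\]
\end{lemma}

\begin{proof}
Take an $\varepsilon$-net inside $\mathcal F_S$ with $\varepsilon=(nN)^{-1}$. Let $\mathcal V$ consist of the normalized nonzero vectors $A(g-g')$ with $g,g'$ in the net. By (\ref{net}), $\mathcal V$ has the stated size, and the net contains $g^*$ with $\|g^*-f_0\|_N^2\lesssim S^{-\theta}$. Minimality gives
\[
\|A(\widehat g-f_0)\|_N^2\le\|A(g^*-f_0)\|_N^2+2\langle z'+z,A(\widehat g-g^*)\rangle .
\]
Replacing $\widehat g$ by its nearest net point gives
\[
\langle z,A(\widehat g-g^*)\rangle\le\max_{h\in\mathcal V}|\langle z,h\rangle|\,\{\|A(\widehat g-g^*)\|_N+\varepsilon\}+\varepsilon\|z\|_N.
\]
Apply the Cauchy--Schwarz inequality to the term with $z'$, and solve the resulting quadratic inequality.
\end{proof}

\subsection*{B. Proofs of Proposition \ref{P1} and Theorem \ref{T1}}

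\begin{proof}[Proof of Proposition \ref{P1}]
Let $0\ne h\in\mathcal C$ have norm at most one in $\mathcal H(G)$. By the Cameron--Martin theorem, the Kullback--Leibler divergence between the data laws under $f_0=0$ and $f_0=h/\sqrt n$ is at most $1/2$. Since $\|h\|_N\to\|h\|_{L_2}>0$, the two-point method \cite[Chapter 2]{Tsy} gives the lower bound $c/n$. The estimator $\Yb$ attains this order.

Now let $\mathcal C\cap\mathcal H(G)=\{0\}$. Put $\Sigma=\mathbf C_N+\tau I$, and let $\mathcal B_N$ be the image of the unit ball of $\mathbb R^N$ under $\Sigma^{1/2}$. Comparing support functions shows that each element of $\mathcal B_N$ is within $\sqrt\tau$, in $\|\cdot\|_N$, of the unit ball of $\mathcal H(G)$. That ball and $\mathcal C$ are compact in the uniform norm and meet only at zero. Hence
\[
\delta_N:=\sup\{\|f\|_N:f\in\mathcal C\cap\mathcal B_N\}\to0 .
\]
For a unit vector $h$, the minimax theorem gives
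\[
\inf_g\Big\{\sup_{f\in\mathcal C}\langle h-g,f\rangle+\|\Sigma^{1/2}g\|_N\Big\}=\sup_{f\in\mathcal C\cap\mathcal B_N}\langle h,f\rangle\le\delta_N.
\]
So some $\langle g,Y_1\rangle$ estimates $\langle h,f_0\rangle$ with mean squared error at most $4\delta_N^2$, uniformly over $\mathcal C$. Doing this for an orthonormal basis of $\mathcal P_J$ gives the risk $C_1J^{-\theta}+4J\delta_N^2$. Let $N\to\infty$ and then $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $f_0\in\mathcal M$. For each pair in $\mathcal L$, let $B$ attain $\mathcal E(P,u)$. Apply Lemma \ref{L1} with $g=f_0$, $y_i=\Pi R_i$, $A=\Pi B$ and $\delta_i=\Pi(\eta_i'-BP\eta_i'+\epsilon_i')$. Then
\[
\E H\le2\{\mathcal E(P,u)+\tau\operatorname{rank}\Pi\}.
\]
Put $\ell=\E_0\|\Pi(R_0-\widehat BR_0)\|_N^2$. Conditionally on $R_1,\dots,R_m$, (G3) shows that the first term of $\mathrm{crit}(P,u)$ is at least $\ell/2$ with probability at least $1-e^{-m/16}$.

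Let $\Omega$ be the event on which this bound and the conclusions of Lemma \ref{L1} hold for all pairs in $\mathcal L$. Its complement has probability at most $Cn^3e^{-cm}\le C'e^{-c'n}$. Both $\Omega$ and the selected pair are independent of $R_0$. On $\Omega$, for every pair, (\ref{adm}) and Lemma \ref{L1}(i) give
\[
\E_0\|\Pi(\Yb-\widehat B\Yb)-f_0\|_N^2=\|f_0-\Pi f_0\|_N^2+\|\Pi\widehat Bf_0\|_N^2+\frac\ell n
\le\|f_0-\Pi f_0\|_N^2+\frac5n\,\mathrm{crit}(P,u).
\]
The selected pair has the smallest criterion. For any pair with $D(P,u)\le m/16$, the first term of the criterion has conditional mean $\ell$, so Lemma \ref{L1} gives $\E\{\mathrm{crit}(P,u)1_\Omega\}\le C\E H$. Truncation does not increase the loss, and it bounds the loss by $4K^2$ outside $\Omega$.
\end{proof}

\subsection*{C. Proof of Theorem \ref{T2}}

\noindent\textit{Upper bounds.}
For the default $\Pi$, the first two terms in Theorem \ref{T1} are at most a constant times $\min\{n^{-1},(nN)^{-\theta/(\theta+1)}\}$. Also $e^{-cn}\lesssim n^{-a}\le\Psi(v^*)$ and $\E_\zeta(\tr\mathbf C_N)^2\le C$. So the choice $P=0$ always gives the risk $O(n^{-1})$.

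Let $r=\lfloor c_0(v^*)^{-1/a}\rfloor$ with a small constant $c_0$. If $r=0$, we are done. Otherwise put $x=nr^a$. The five terms of $v^*$ give, in order,
\begin{equation}\label{five}
r\le c_0N^{\frac1{a+b}},\quad x\le c_0^aN^{\theta-b},\quad x\le(nN)^{\frac{\theta-b}\theta},\quad x\le(n^3N^2)^{\frac{\theta-b}{2\theta+1}},\quad r\le c_0n.
\end{equation}
Let $J$ be the least power of two that is at least $\max\{50r,x^{1/(\theta-b)}\}$. For small $c_0$ we have $3J\le N$. Treating the two entries of the maximum separately, we obtain from (\ref{five}) that
\begin{equation}\label{three}
nJ^{-\theta}\le r^{-a}J^{-b},\qquad N^{-1}\lesssim r^{-a}J^{-b},\qquad N^{-1}\sqrt{J/n}\lesssim r^{-a}J^{-b}.
\end{equation}
Moreover, $J$ is bounded by a power of $n$. So, for large $n$, the default list contains a pair $(P_J,u)$ with $r^{-a}J^{-b}\le u\lesssim r^{-a}J^{-b}$.

By Lemma \ref{L2}, with probability at least $1-Ce^{-r}$ we have $\mathcal E(P_J,u)\lesssim r^{1-a}$ and $D(P_J,u)\le Cr\le m/16$. On the complementary event we use $P=0$ and the Cauchy--Schwarz inequality. The minimum in Theorem \ref{T1} therefore has expectation at most $C(r^{1-a}+e^{-r/2})\lesssim(v^*)^{1-1/a}$.

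For a known kernel, define $r$ and $J$ from $v^\circ$. The first three bounds in (\ref{five}) and the first two in (\ref{three}) still hold. Let $u=r^{-a}J^{-b}$, and let $B$ attain $\mathcal E(P_J,u)$. Since $n\|P_Jf_0\|_N^2+\tau\lesssim u$, the estimator $\Pi(\Yb-BP_J\Yb)$ has risk at most
\[
\|f_0-\Pi f_0\|_N^2+Cn^{-1}\{\tau\operatorname{rank}\Pi+\mathcal E(P_J,u)\}.
\]
Lemma \ref{L2} and $\mathcal E\le\tr\mathbf C_N$ finish the proof as before.

\medskip
\noindent\textit{Lower bounds.}
Write $\eta_i=\sum_k\sqrt{\lambda_k}\xi_{ik}\phi_k$ with independent standard normal $\xi_{ik}$. Put $V=(\sqrt{\lambda_k}\xi_{ik})_{i\le n,k\ge1}$ and $z_j=(z_{kj})_{k\ge1}$. By (\ref{KL}), the data are equivalent to the vectors
\begin{equation}\label{seq}
y_j=(\langle Y_i,e_j\rangle)_{i\le n}=\langle f_0,e_j\rangle\one+V(\langle\psi_k,e_j\rangle)_k+\sqrt{c_j}\,Vz_j+\sqrt\tau\,W_j,\qquad j\le N,
\end{equation}
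where $\one\in\mathbb R^n$ is the vector of ones and the $W_j$ are independent standard normal vectors. Giving the estimator extra information can only lower the minimax risk.

\medskip
\noindent\textit{Step 1: the term $n^{-a}$.}
This step allows general $\psi_k$. Reveal $V$, and compare the constant means $0$ and $t$. Given $V$, the $y_j$ are independent Gaussian vectors with covariances $c_jVV^\top+\tau I$, and only the mean of $y_1$ depends on $t$. The divergence is therefore at most $t^2\E\{\one^\top(VV^\top)^{-1}\one\}/(2c_1)$.

Let $\Xi=(\xi_{ik})_{i\le n,k\le2n+1}$. Then $VV^\top\succeq cn^{-a}\Xi\Xi^\top$, and the inverse Wishart mean is $\E(\Xi\Xi^\top)^{-1}=I/n$. So the divergence is at most $Ct^2n^a$. Taking $t^2=cn^{-a}$ gives $\mathcal R_{n,N}(\mathcal M)\gtrsim n^{-a}$ for any class that contains the small constants.

\medskip
\noindent\textit{Step 2: the smoothing term.}
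Reveal $\zeta$ and all the $\eta_i$. Let $L=\lfloor\min\{N_d,(nN)^{1/(2\beta+d)}\}\rfloor$. Center $L^d$ smooth bumps at grid points, with disjoint supports of diameter of order $1/L$ and with height $c\{L^d/(nN)\}^{1/2}\le cL^{-\beta}$. For small $c$, the sum of any subset of them lies in $\mathcal C$. Each bump has squared empirical norm of order $c^2/(nN)$, so adding it costs a divergence $O(c^2)$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives
\[
\mathcal R_{n,N}\ge\mathcal R^\circ_{n,N}\gtrsim L^d/(nN)\asymp\min\{n^{-1},(nN)^{-\theta/(\theta+1)}\}.
\]

\noindent\textit{Step 3: a mean that imitates the factors.}
Fix integers $r\ge1$ and $1\le J\le N$. Put $x=nr^a$ and $t^2=\kappa^2/\{x\log(2N)\}$ with a small constant $\kappa$. Let $\alpha$ be a unit vector supported on $\{r+1,\dots,3r\}$ that is a function of $z_1,\dots,z_J$. We compare $f_0=0$ with $f_0=f_1$, where
\[
f_1=t\sum_{j\le J}\sqrt{c_j}\,(\alpha^\top z_j)e_j
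\]
is viewed as a trigonometric polynomial on the cube.

Put $V'=V$ under the first hypothesis and $V'=V+t\one\alpha^\top$ under the second. Reveal $z_1,\dots,z_J$ and $V'$. Given the former, the divergence between the two laws of $V'$ is $\frac12nt^2\sum_k\alpha_k^2/\lambda_k\le C\kappa^2$. For $j\le J$, (\ref{seq}) reads $y_j=\sqrt{c_j}V'z_j+\sqrt\tau W_j$ under both hypotheses. For $j>J$, the second hypothesis replaces $V'$ in this formula by $V''=V'-t\one\alpha^\top$.

If we also reveal all of $\zeta$, the coordinates $j>J$ contribute the divergence
\begin{equation}\label{K1}
\frac{nt^2}{2\tau}\sum_{j>J}c_j\le C\kappa^2Nr^{-a}J^{-b}.
\end{equation}
If we do not, these coordinates are conditionally independent centered Gaussian vectors, with covariance $c_jV'V'^\top+\tau I$ or $c_jV''V''^\top+\tau I$. For $\Sigma_0,\Sigma_1\succeq\tau I$, the symmetrized divergence of $N(0,\Sigma_0)$ and $N(0,\Sigma_1)$ is
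\[
\tfrac12\tr\{\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\}\le\frac{\|\Sigma_0-\Sigma_1\|_\HS^2}{2\tau^2}.
\]
Here $\|V'V'^\top-V''V''^\top\|_\HS\le2t\sqrt n|V'\alpha|+nt^2$. Under the first hypothesis $\E|V'\alpha|^2\le Cnr^{-a}$, so this norm has mean square at most $C\kappa^2nr^{-2a}$. The contribution of $j>J$ is then at most
\begin{equation}\label{K2}
C\kappa^2nr^{-2a}\tau^{-2}\sum_{j>J}c_j^2\le C\kappa^2nN^2r^{-2a}J^{-1-2b}.
\end{equation}
Both contributions vanish if $J=N$.

\medskip
\noindent\textit{Step 4: choice of $r$, $J$ and $\alpha$.}
Let $v$ be one of the first four terms of $v^*$, and put $r=\lceil v^{-1/a}\rceil$. Let $\bar z_j$ be the restriction of $z_j$ to $\{r+1,\dots,3r\}$.

If $v=N^{-a/(a+b)}$, take $J=\min(r,N)$. Then either $J=N$ or (\ref{K1}) is at most $C\kappa^2$. Let $\alpha$ be the normalized projection of $\bar z_1$ onto the orthogonal complement of $\bar z_2,\dots,\bar z_J$. Then $f_1$ is constant, and $(\alpha^\top z_1)^2$ is chi-squared with $2r-J+1>r$ degrees of freedom.

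In the other three cases, take $J=\min\{N,\lceil x^{1/(\theta-b)}\rceil\}$ and $\alpha=\bar z_1/|\bar z_1|$. Note that $x\ge n/v$.
\begin{itemize}
\item If $v=nN^{-(\theta-b)}$, then $J=N$.
\item If $v=n(nN)^{-(\theta-b)/\theta}$ and $J<N$, then (\ref{K1}) is at most $C\kappa^2nNx^{-\theta/(\theta-b)}\le C\kappa^2$.
\item If $v=n(n^3N^2)^{-(\theta-b)/(2\theta+1)}$ and $J<N$, then (\ref{K2}) is at most $C\kappa^2n^3N^2x^{-(2\theta+1)/(\theta-b)}\le C\kappa^2$.
\end{itemize}
In these cases the variables $\alpha^\top z_j$, $j\ge2$, are independent and standard normal. For $l\ge1$, the terms of $f_1/t$ with $2^l\le j<2^{l+1}$ form a Gaussian trigonometric polynomial of degree $O(2^{l/d})$ and pointwise variance $O(2^{-lb})$. Its expected supremum norm is $O(2^{-lb/2}\sqrt l)$. By Bernstein's inequality, its expected $\beta$-H\"older norm is $O(2^{l(\theta-b)/2}\sqrt l)$. Summing over $l$, the expected H\"older norm of $f_1$ is at most
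\[
Ct\big\{\sqrt r+J^{(\theta-b)/2}\sqrt{\log(2N)}\big\}\le C\kappa .
\]
In the first case, the term $Ct\sqrt r\le C\kappa$ alone bounds it.

Take $\kappa$ small. In all four cases there is then an event, determined by $z_1,\dots,z_J$ and of probability at least $3/4$, on which $f_1\in\mathcal C$ and $\|f_1\|_N^2\ge t^2c_1(\alpha^\top z_1)^2\ge ct^2r$. By Pinsker's inequality, the two laws have total variation distance at most $1/4$. Integrate
\[
\|\widehat f\|_N^2+\|\widehat f-f_1\|_N^2\ge\tfrac12\|f_1\|_N^2
\]
over this event against the minimum of the two laws. Since the supremum over $f_0$ is inside $\E_\zeta$, the minimax risk is at least
\[
c\,t^2r\asymp\frac{\min(1,v)^{1-1/a}}{n\log(2N)}.
\]
For the three terms of $v^\circ$ we revealed all of $\zeta$, so these bounds apply to $\mathcal R^\circ_{n,N}$ too.

Together, the steps prove both lower bounds with the factor $1/\log(2N)$. If $N$ exceeds a sufficiently large fixed power of $n$, then $\Psi(v^*)\asymp n^{-a}$, and Step 1 suffices for $\mathcal R_{n,N}$. Otherwise $\log(2N)\lesssim\log n$. \qed

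\subsection*{D. Proof of Theorem \ref{T3}}

The lower bound is Step 1 above, since $\mathcal G$ contains the small constants. For the upper bound, note that $\tau\asymp J^{-1-b}$. Up to constants, the ratios of
\begin{equation}\label{small}
\tau\big(1+\sqrt{J/n}\big),\qquad n(nN)^{-\theta/(\theta+1)},\qquad J^{-b_0}
\end{equation}
to $u$ are, respectively,
\[
n^a/J+(n^{2a-1}/J)^{1/2},\qquad\big(n^{1+a+a\theta}J^{-(\theta-b)}\big)^{1/(\theta+1)},\qquad n^aJ^{-(b_0-b)}.
\]
Since $\nu>\nu_0$, each quantity in (\ref{small}) is at most $CuN^{-c}$ for some $c>0$. In particular, the first condition in (\ref{adm}) holds.

\medskip
\noindent\textit{Step 1: the pilot fit.}
Let $\bar\xi_k$ and $\bar\epsilon$ be averages over subjects. Then $P_J\Yb=P_Jf_0+z'+z$, where
\[
z'=\sum_k\sqrt{\lambda_k}\bar\xi_kP_J\psi_k,\qquad z=\sum_k\sqrt{\lambda_k}\bar\xi_kP_J\zeta_k+P_J\bar\epsilon .
\]
By (G3), outside an event of probability $Cn^{-a-2}$,
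\[
\|z'\|_N^2\le CJ^{-b_0}\frac{\log n}n,\qquad\sum_k\lambda_k\bar\xi_k^2\le C\frac{\log n}n .
\]
Condition on such values of $(\bar\xi_k)$, leaving $\zeta$ random. By (\ref{KL}), $z$ is centered Gaussian with covariance at most $C(nN)^{-1}(\log n)I$. Take $\mathcal V$ from Lemma \ref{L3} with $A=P_J$. Outside a further event of probability $Cn^{-a-2}$, we have $\|z\|_N\le C$ and $\max_{h\in\mathcal V}\langle z,h\rangle^2\le CS(nN)^{-1}\log^4N$.

These bounds define an event $\Omega_1$ that does not depend on $f_0$. On $\Omega_1$, for every $f_0\in\mathcal G$ and large $n$, Lemma \ref{L3} gives
\begin{equation}\label{pilot}
n\|P_J(\widehat g-f_0)\|_N^2\le C\big\{n(nN)^{-\theta/(\theta+1)}+J^{-b_0}\big\}\log^4N\le u.
\end{equation}

\noindent\textit{Step 2: the correction.}
Take $r=\lfloor c_0n\rfloor$ with $c_0$ small, and then $C_2$ large enough for Lemma \ref{L2} to apply. On an event $\Omega_2$, determined by $\zeta$ and of probability at least $1-Ce^{-cn}$, we have $\mathcal E(P_J,u)\lesssim n^{1-a}$ and $D(P_J,u)\le m/16$.

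Fix $\zeta\in\Omega_2$ and $f_0\in\mathcal G$. Expectations in this step and the next are conditional on $\zeta$. The vector $g=f_0-\widehat g$ is a function of $R_0$. With $w=n^{-1/2}w(R_0)+w(g)$, we have $\widetilde Y=f_0+\tilde z'+\tilde z$, where
\[
\tilde z'=n^{-1/2}\eta_0'-\sum_{i=1}^mw_i\eta_i',\qquad\tilde z=n^{-1/2}\epsilon_0'-\sum_{i=1}^mw_i\epsilon_i'.
\]
Apply Lemma \ref{L1} with $y_i=\eta_i'$ and with $A$ the minimizer in $\mathcal E(P_J,u)$, so that $\E H\le2\mathcal E(P_J,u)$. Let $\Omega$ be the intersection of $\Omega_1$ with the events of that lemma. By (\ref{pilot}),
\begin{equation}\label{corr}
\E(\|\tilde z'\|_N^21_\Omega)\lesssim\mathcal E(P_J,u)/n\lesssim n^{-a},\qquad\E(|w|^21_\Omega)\lesssim n^{-1}.
\end{equation}

\noindent\textit{Step 3: the final fit.}
Take $\mathcal V$ from Lemma \ref{L3} with $A=I$. By (G3) and a union bound, with probability at least $1-2e^{-n}$,
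\[
\max_{h\in\mathcal V}\sum_{i=0}^m\langle\epsilon_i',h\rangle^2\le C\tau(n+S\log^3N),\qquad\sum_{i=0}^m\|\epsilon_i'\|_N^2\le Cn.
\]
Include this event in $\Omega$. By the Cauchy--Schwarz inequality, $\max_{h}\langle\tilde z,h\rangle^2$ and $\|\tilde z\|_N^2$ are at most $n^{-1}+|w|^2$ times these two bounds. Lemma \ref{L3}, (\ref{corr}) and the bounds on (\ref{small}) give
\[
\E(\|\widehat f_{DNN}-f_0\|_N^21_\Omega)\lesssim n^{-a}+\tau+(nN)^{-\theta/(\theta+1)}\log^3N\lesssim n^{-a}.
\]
The loss never exceeds $4K^2$. Therefore
\[
R(\widehat f_{DNN};\mathcal G,G)\le Cn^{-a}+4K^2\pi_n,\qquad\pi_n=\Pr(\Omega_1^c\mid\zeta)+1_{\Omega_2^c}.
\]
Since $\E_\zeta\pi_n\le Cn^{-a-2}$, the bound in expectation follows. Along any sequence $N(n)\ge n^\nu$, the series $\sum_nn^a\pi_n$ has finite mean. Hence $n^a\pi_n\to0$ almost surely, which proves the last assertion. \qed

\end{document}
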